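\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Regret}_T^{AUC}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\rms}{rms}

\title{A Perceptron-Style Proof of Logarithmic Regret\\ for Online AUC Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The area under the ROC curve (AUC) can be optimized on a data stream while storing only the mean and covariance of each class. Luo, Cheng and Zhang proposed a hinge-type algorithm of this kind, OAUC-M, and their main theorem bounds its regret by $18(1+\ln T)/\lambda$. The proof goes through a Hessian computation, two spectral arguments, a bound on the iterates and the analysis of gradient descent for strongly convex losses. We give a short self-contained proof that needs none of these. The surrogate loss is the average of a mean and a root mean square, so it is convex and $2$-Lipschitz. The regret bound then follows by summing the update rule and by squaring it, as in the perceptron convergence theorem. For the same algorithm and under the same hypotheses, we obtain the smaller bound $(6+2\ln T)/\lambda$. The argument applies without change to the kernel algorithm with unlimited buffers.
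\end{abstract}

\noindent\textbf{Keywords:} AUC maximization, online learning, logarithmic regret, perceptron, kernel method

\section{Introduction}

When one class is much rarer than the other, a classifier is often judged by how frequently it ranks a positive instance above a negative one. This frequency is the AUC. Because it is defined on pairs, an online learner that optimizes it has to compare each new instance with the past instances of the other class.

Several methods limit the memory that these comparisons require. \citet{Zhao2011} used the pairwise hinge loss and kept a sample of each class in a buffer. \citet{Gao2016} used the pairwise square loss, for which the class means and covariances suffice. \citet{Luo2025} combined the two approaches. They bounded the average hinge loss by a function $\psi_M$ of these moments, and ran online gradient descent on $\psi_M$ with a quadratic regularizer of weight $\lambda$. Their main theorem states that the resulting algorithm, OAUC-M, has regret at most $18(1+\ln T)/\lambda$ on every stream in the unit ball.

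Their proof has two parts. The first studies the loss: it computes the Hessian, and diagonalizes the covariance matrix both to show that the Hessian is positive semidefinite and to bound the gradient. The second studies the algorithm: it bounds the iterates, deduces a bound on the gradient of the regularized loss, and carries out the strongly convex analysis of \citet{Hazan2007}. We know of no later proof of the theorem. How much of this work does the result require?

We simplify both parts. Our contributions are the following.
\begin{enumerate}
\item We write the surrogate as the average of the mean and the root mean square of the pairwise residuals. The two properties that the regret analysis needs then follow from the triangle inequality.
\item We prove the regret bound directly from the update rule. Its sum bounds the loss of the comparator from below, its square bounds the loss of the learner from above, and the one unknown term cancels between the two. No bound on the iterates is needed, and the result improves to $(6+2\ln T)/\lambda$.
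\item We obtain the kernel theorem of \citet{Luo2025} from the same proof. This includes kernels that take negative values, which their statement allows but for which one of their estimates can fail.
\end{enumerate}

Section~\ref{sec:problem} sets up the problem and credits the ideas we use. Section~\ref{sec:loss} treats the loss, Section~\ref{sec:linear} the linear algorithm, and Section~\ref{sec:kernel} the kernel algorithm. Section~\ref{sec:conclusion} contains closing remarks. The complete proof of the main theorem consists of the first two proofs in the Appendix, and it relies on no cited result.

\section{The Online AUC Optimization Problem}\label{sec:problem}

Examples $(\bx_t,y_t)\in\mathbb R^p\times\{-1,+1\}$ arrive in an arbitrary order. In round $t$ the learner holds a weight vector $\bw_t$ and pays $L_t(\bw_t)$, where
\[
L_t(\bw)=\frac\lambda2\|\bw\|^2+\Psi_t(\bw),\qquad \lambda>0,
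\]
and $\Psi_t$ is the surrogate loss defined in Section~\ref{sec:loss}. Its regret after $T$ rounds is
\[
\Reg=\sum_{t=1}^T L_t(\bw_t)-\min_{\bu}\sum_{t=1}^T L_t(\bu).
\]

\medskip\noindent\textbf{Related Works.}
The function $\psi_M$ was studied as a smooth hinge loss by \citet{Luo2021}. As a mean--variance bound on an expected positive part it goes back to \citet{Scarf1958}, and \citet{Gallego1993} proved that bound with the Cauchy--Schwarz inequality. We use the intermediate expression in their proof as a formula for the loss itself. The identity behind this formula also underlies the square-loss method of \citet{Gao2016}.

For gradient descent with steps $1/(\lambda t)$ on regularized $G$-Lipschitz losses, the usual analysis combines the theorem of \citet{Hazan2007} with the estimate $\|\bw_t\|\le G/\lambda$. It appears in the study of Pegasos \citep{Shalev2011}, and \citet[Section~3.1 and Appendix~A]{Lacoste2012} give a compact account. Other analyses use conjugate functions, as in the primal--dual framework of \citet{Kakade2008} and the regularized dual averaging method of \citet{Xiao2010}. Xiao's theory already gives the leading term $G^2\ln T/(2\lambda)$, so we claim no new bound for general Lipschitz losses.

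Summing an additive update and also squaring it is the method of the perceptron convergence theorem \citep{Novikoff1962}. The work closest to ours in technique is that of \citet{Pana2013}. They rewrote unprojected Pegasos as a perceptron, squared the update to bound the norm of the iterates, and bounded the optimum from below by weak duality to obtain a stopping rule. They did not derive a regret bound. Their squaring step replaces the cross term by an upper bound. We keep that term, since it is the learner's linearized loss, and rescale the inequality so that it telescopes.

\medskip\noindent\textbf{Notations.}
Let $S_t$ be the list, with repetitions, of the instances $\bx_i$ with $i<t$ and $y_i=-y_t$. Its mean is $\bar\bx_t$ and its covariance matrix, normalized by $|S_t|$, is $\Sigma_t$. When there is no such instance, OAUC-M uses $\bar\bx_t=\mathbf 0$ and $\Sigma_t=0$. These are the moments of the single point $\mathbf 0$, so in that case we put $S_t=\{\mathbf 0\}$. For $\bz\in\mathbb R^n$ we write
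\[
\avg(\bz)=\frac1n\sum_{i=1}^n z_i,\qquad
\rms(\bz)=\Bigl(\frac1n\sum_{i=1}^n z_i^2\Bigr)^{1/2}.
\]

\section{Norm Form of the Second-Order Surrogate Loss}\label{sec:loss}

Fix an example $(\bx,y)$ and comparison points $\bx_1,\dots,\bx_n$ with mean $\bar\bx$ and covariance matrix $\Sigma$. The margins $y\ip{\bw}{\bx-\bx_i}$ have mean $\mu=y\ip{\bw}{\bx-\bar\bx}$ and variance $\sigma^2=\ip{\bw}{\Sigma\bw}$. The surrogate of \citet{Luo2025} is
\begin{equation}\label{eq:def}
\Psi(\bw)=\psi_M(\mu,\sigma^2)=\frac12\Bigl(1-\mu+\sqrt{(1-\mu)^2+\sigma^2}\Bigr).
\end{equation}
The loss $\Psi_t$ is this function for the example $(\bx_t,y_t)$ and the comparison points $S_t$. Let $\bz(\bw)\in\mathbb R^n$ be the vector of residuals
\[
z_i(\bw)=1-y\ip{\bw}{\bx-\bx_i}.
\]
We first recover the inequality by which \citet{Luo2025} justify this loss. It is not used in the regret analysis.

\begin{theorem}[Moment Bound for the Pairwise Hinge Loss]\label{thm:moment}
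For every $\bw$,
\[
\frac1n\sum_{i=1}^n\mathbb I\bigl[y\ip{\bw}{\bx-\bx_i}<0\bigr]
\le\frac1n\sum_{i=1}^n\max\bigl(0,z_i(\bw)\bigr)\le\Psi(\bw).
\]
\end{theorem}

One lemma, proved in the Appendix, serves both this theorem and the regret bound.

\begin{lemma}[Norm Form of $\Psi$]\label{lem:norm}
For every $\bw$,
\begin{equation}\label{eq:norm}
\Psi(\bw)=\tfrac12\avg\bigl(\bz(\bw)\bigr)+\tfrac12\rms\bigl(\bz(\bw)\bigr).
\end{equation}
Consequently $\Psi$ is convex, and if $\bx,\bx_1,\dots,\bx_n$ lie in the unit ball, every subgradient of $\Psi$ has norm at most $2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
A negative margin gives $z_i>1$, which proves the first inequality. For the second, following \citet{Gallego1993}, write $\max(0,z_i)=\frac12z_i+\frac12|z_i|$ and average over $i$. The Cauchy--Schwarz inequality gives $\frac1n\sum_i|z_i|\le\rms(\bz)$, and \eqref{eq:norm} finishes the proof.
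\end{proof}

\section{Online Linear AUC Maximization}\label{sec:linear}

\subsection{The Update Rule in Perceptron Form}

OAUC-M starts at $\bw_1=\mathbf 0$ and takes the steps
\[
\bw_{t+1}=\bw_t-\eta_t(\lambda\bw_t+\bg_t),\qquad \eta_t=\frac1{\lambda t},\qquad \bg_t=\nabla\Psi_t(\bw_t).
\]
Multiplying by $t$ puts the update in the form we shall use:
\begin{equation}\label{eq:update}
t\,\bw_{t+1}=(t-1)\,\bw_t-\bg_t/\lambda .
\end{equation}
Since $\Psi_t$ is convex, its gradient is a subgradient. The gradient exists unless the square root in \eqref{eq:def} vanishes. At such a point $\Psi_t$ takes its minimum value $0$, so $\mathbf 0$ is a subgradient there. We allow $\bg_t$ to be any subgradient of $\Psi_t$ at $\bw_t$.

\subsection{Regret Analysis of OAUC-M}

We can now state the main theorem of \citet{Luo2025}, with a smaller constant.

\begin{theorem}[Logarithmic Regret of OAUC-M]\label{thm:main}
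Let $\lambda>0$, and let every $\bx_t$ have norm at most $1$. Then for all $T\ge1$ the iterates of OAUC-M satisfy
\[
\Reg\le\frac{6+2\ln T}{\lambda}\le\frac{18(1+\ln T)}{\lambda}.
\]
\end{theorem}

The proof follows the single quantity $P_t=\frac{\lambda t}{2}\|\bw_t\|^2$. Replace $\Psi_t$ by the linear function $\ip{\bg_t}{\cdot}$, which can only increase the regret. The sum of \eqref{eq:update} shows that every fixed classifier then has total loss at least $-P_{T+1}$. The square of \eqref{eq:update} shows that the learner has total loss at most $(6+2\ln T)/\lambda-P_{T+1}$. The term $P_{T+1}$ cancels, and its size never has to be estimated.

The usual analysis follows the distance from $\bw_t$ to the comparator. Its error terms involve $\|\lambda\bw_t+\bg_t\|^2$, so it needs a separate bound on $\bw_t$, and that bound costs a factor of $4$ in the coefficient of $\ln T$. Even with Lemma~\ref{lem:norm} in hand, it gives $8(1+\ln T)/\lambda$. Our error terms involve only $\|\bg_t\|^2$, which removes both the extra step and the factor.

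\section{Online Kernel AUC Maximization}\label{sec:kernel}

Let $k$ be a symmetric positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H$, so that $f(\bx)=\ip{f}{k(\cdot,\bx)}_{\mathcal H}$. With unlimited buffers, the algorithm OKAUC-M of \citet{Luo2025} is the iteration \eqref{eq:update} in $\mathcal H$, started at $f_1=0$, with each $\bx_t$ replaced by $k(\cdot,\bx_t)$. In \eqref{eq:def}, $\mu$ and $\sigma^2$ are now the mean and variance of the margins $y(f(\bx)-f(\bx_i))$. As before, an empty comparison list is replaced by the zero vector.

\begin{theorem}[Logarithmic Regret of OKAUC-M]\label{thm:kernel}
Let $\lambda>0$, and let $k(\bx,\bx)\le1$ for all $\bx$. Then for all $T\ge1$, OKAUC-M with unlimited buffers and $\eta_t=1/(\lambda t)$ satisfies
\[
\Reg\le\frac{6+2\ln T}{\lambda}\le\frac{(2\sqrt2+1)^2}{2\lambda}(1+\ln T).
\]
\end{theorem}

The last expression is the bound stated by \citet{Luo2025}. Their proof uses the estimate $\|k(\cdot,\bx)-k(\cdot,\bx')\|_{\mathcal H}\le\sqrt2$. This holds for kernels with nonnegative values, such as the Gaussian kernel, but not in general: for $k(x,x')=\cos(x-x')$ on $\mathbb R$ and $x-x'=\pi$, the distance is $2$. Theorem~\ref{thm:kernel} shows that their bound is nevertheless true as stated.

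\section{Conclusion}\label{sec:conclusion}

The logarithmic regret of OAUC-M rests on two elementary facts. Its loss is an affine function plus the norm of an affine function, and its update is a rescaled perceptron update. Using these facts directly shortens the proof, lowers the coefficient of $\ln T$ from $18/\lambda$ to $2/\lambda$, and covers the linear and kernel algorithms together.

\medskip\noindent\textbf{Future work:}
Like the original kernel theorem, Theorem~\ref{thm:kernel} assumes unlimited buffers. Discarding a support vector adds an error term to \eqref{eq:update}. It would be useful to know for which removal rules this term can be controlled in both the sum and the square.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:norm}}

\begin{proof}
The residuals $z_i(\bw)$ have mean $1-\mu$ and variance $\sigma^2$, so their mean square is $(1-\mu)^2+\sigma^2$. This turns \eqref{eq:def} into \eqref{eq:norm}. Since $\bz$ is affine, $\avg$ is linear and $\rms$ is a norm, $\Psi$ is convex.

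Suppose that the points lie in the unit ball, and let $\bg$ be a subgradient of $\Psi$ at $\bw$. The entries of $\mathbf d=\bz(\bw+\bg)-\bz(\bw)$ satisfy $|d_i|=|\ip{\bg}{\bx-\bx_i}|\le2\|\bg\|$. By the subgradient inequality and the triangle inequality,
\[
\|\bg\|^2\le\Psi(\bw+\bg)-\Psi(\bw)\le\tfrac12\avg(\mathbf d)+\tfrac12\rms(\mathbf d)\le2\|\bg\|.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix $\bu$, and put $\ell_t(\bw)=\frac\lambda2\|\bw\|^2+\ip{\bg_t}{\bw}$ and $P_t=\frac{\lambda t}2\|\bw_t\|^2$. Since $\bg_t$ is a subgradient of $\Psi_t$ at $\bw_t$, we have $\|\bg_t\|\le2$ by Lemma~\ref{lem:norm}, and
\begin{equation}\label{eq:lin}
L_t(\bw_t)-L_t(\bu)\le\ell_t(\bw_t)-\ell_t(\bu).
\end{equation}

\emph{Summing} \eqref{eq:update} gives $\sum_{t=1}^T\bg_t=-\lambda T\bw_{T+1}$, and hence
\begin{equation}\label{eq:comparator}
\sum_{t=1}^T\ell_t(\bu)=\frac{\lambda T}2\Bigl(\|\bu-\bw_{T+1}\|^2-\|\bw_{T+1}\|^2\Bigr)\ge-P_{T+1}.
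\end{equation}

\emph{Squaring} \eqref{eq:update} gives
\[
(t^2-1)\|\bw_{t+1}\|^2\le\|t\,\bw_{t+1}\|^2\le(t-1)^2\|\bw_t\|^2-\frac{2(t-1)}\lambda\ip{\bg_t}{\bw_t}+\frac4{\lambda^2}.
\]
For $t\ge2$, multiply by $\frac{\lambda}{2(t-1)}$ to obtain
\[
P_{t+1}\le P_t-\ell_t(\bw_t)+\frac2{\lambda(t-1)}.
\]
In the first round, $\ell_1(\bw_1)=0$ and $P_2=\|\bg_1\|^2/\lambda\le4/\lambda$. Therefore
\begin{equation}\label{eq:learner}
\sum_{t=1}^T\ell_t(\bw_t)\le\frac4\lambda+\frac2\lambda\sum_{t=2}^T\frac1{t-1}-P_{T+1}\le\frac{6+2\ln T}\lambda-P_{T+1}.
\end{equation}
Subtract \eqref{eq:comparator} from \eqref{eq:learner} and apply \eqref{eq:lin}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:kernel}}

\begin{proof}
The two proofs above hold word for word in any real Hilbert space. Apply them in $\mathcal H$ to the instances $k(\cdot,\bx_t)$, whose squared norms are $k(\bx_t,\bx_t)\le1$. This gives the first inequality. The second holds because $(2\sqrt2+1)^2/2>6$.
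\end{proof}

\end{document}
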